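# Optimal single-actuator design for nonsymmetric systems: sharp energy bounds for simple real spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of one unit-norm actuator that minimizes the energy needed to steer a linear system to the origin. Chen and Belabbas found the optimal worst-case energy for positive definite system matrices. We determine how much larger it can become when the eigenvalues are kept and the eigenvectors are arbitrary.

If the eigenvalues are real and distinct, then for every horizon the optimal average energy is largest for symmetric matrices, and only for them. If the eigenvalues also have one sign, and their moduli differ by a factor of at most $\kappa$, then the optimal worst-case energy is at most $C(\kappa)=\frac{1}{2\pi}\log\kappa+O(1)$ times the symmetric value, in every dimension. For the infinite horizon, the constant $C(\kappa)$ is best possible for every $\kappa$. For that horizon we also determine, for each set of distinct positive eigenvalues, the largest optimal worst-case energy up to an absolute factor.

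For real $n\times n$ matrices with distinct, possibly nonreal eigenvalues, the loss against a normal matrix is at most $n$ for the worst-case energy and $O(\log^2 n)$ for the average energy. With two actuators, the loss is unbounded already in dimension four.

## 1. Introduction

Let $A$ be a real $n\times n$ matrix and let $b\in\mathbb R^n$ be a unit vector, called the actuator. We are concerned with the system and the energy
$$
\dot x(t)=Ax(t)+bu(t),\qquad \eta=\int_0^T u(t)^2\,dt. \tag{1}
$$
The horizon $T>0$ is arbitrary, and we allow $T=\infty$ when all eigenvalues of $A$ have positive real part. If $(A,b)$ is controllable, the cheapest control that brings a state $x$ to the origin has energy $x^\top W_A(b)^{-1}x$, where
$$
W_A(b):=\int_0^T e^{-At}bb^\top e^{-A^\top t}\,dt .
$$

**Problem formulation.** The optimal worst-case energy and the optimal total energy are
$$
\phi(A):=\min_{\|b\|=1}\lambda_{\max}W_A(b)^{-1},\qquad
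\tau(A):=\min_{\|b\|=1}\operatorname{tr}W_A(b)^{-1},
$$
where uncontrollable pairs have infinite cost. The number $\tau(A)/n$ is the optimal average energy over unit initial states. We have $\phi\le\tau\le n\phi$, and both quantities are invariant under orthogonal changes of coordinates.

Chen and Belabbas (2016) computed $\phi(A)$ for positive definite $A$ with distinct eigenvalues and $T=\infty$, and left the nonsymmetric case open. In that case the eigenvalues no longer determine $\phi(A)$. If $V$ is an eigenvector matrix and $\Lambda$ is the diagonal form of $A$, a change of coordinates gives
$$
\phi(A)\le \operatorname{cond}(V)^2\,\phi(\Lambda). \tag{2}
$$
The factor $\operatorname{cond}(V)$ is unbounded for a fixed spectrum. It grows exponentially with $n$ even for a tridiagonal Toeplitz matrix with unequal positive off-diagonal entries. We therefore ask the following comparison question: *how large can $\phi(A)$ and $\tau(A)$ be, given only the eigenvalues of $A$?*

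Earlier work approaches nonsymmetric systems from several sides. Pasqualetti, Zampieri and Bullo (2014) and Olshevsky (2015) bound the energy from below in terms of the spectrum and $\operatorname{cond}(V)$. Lindmark and Altafini (2018) study how non-normality can reduce the energy in networks. Geshkovski and Zuazua (2021) optimize a surrogate upper bound obtained from the Brunovsky form. Trélat and Zuazua (2026) derive small-time asymptotics of the optimal worst-case energy for cyclic matrices, and evaluate the leading coefficient for normal ones. We know of no earlier sharp comparison of the type (2) that is uniform in the eigenvectors.

Our upper bounds for real spectra use a tool from convex geometry. Martínez and Ortega-Moreno (2026) proved the strong polarization conjecture by averaging over all critical points of a product of linear forms. Galicer, Ortega-Moreno and Pinasco (2026) extended the method to weighted products. Lemma 2 below is their identity; see also Ambrus (2026) and Ouimet and Greaves (2026).

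**Outline of contribution.** For distinct real eigenvalues, we prove that every nonsymmetric matrix has strictly smaller $\tau$ than a symmetric matrix with the same spectrum. The analogous statement for $\phi$ is false. For distinct positive eigenvalues in a given interval and $T=\infty$, we find the exact factor by which it can fail. This factor replaces $\operatorname{cond}(V)^2$ in (2) for every horizon. It is less than $4$ when the eigenvalues span at most six orders of magnitude. We also give weaker comparisons for nonreal spectra, and show that the restriction to one actuator is essential.

Section 2 states and proves the main result, Theorem 1. Section 3 treats nonreal spectra and two actuators. A summary follows, and the Appendix contains two auxiliary proofs.

## 2. Solution of the comparison problem for systems with real spectra

We begin with notation that also covers nonreal eigenvalues. Let $A$ have distinct eigenvalues $\lambda_1,\dots,\lambda_n$, and put $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Define
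$$
\Psi:=\Big[\int_0^T e^{-(\lambda_i+\bar\lambda_j)t}\,dt\Big]_{ij},\qquad
K:=\Psi^{-1},\qquad S:=\sum_{i=1}^n\sqrt{K_{ii}} .
$$
The matrix $\Psi$ is positive definite because distinct exponentials are linearly independent. These quantities depend only on the spectrum and the horizon.

In the rest of this section the eigenvalues are real, and we set
$$
\Phi(\Lambda):=\sup\{\phi(A): A\in\mathbb R^{n\times n}\text{ is similar to }\Lambda\}.
$$

**Definition 1** (Capacity). For $\kappa\ge1$, define $C(\kappa)$ by
$$
\frac1{C(\kappa)}:=\min_{\mu}\iint\frac{2\sqrt{st}}{s+t}\,d\mu(s)\,d\mu(t),
$$
where $\mu$ ranges over the probability measures on $[1,\kappa]$.

We show in the Appendix that
$$
\frac{\log\kappa}{2\pi}\le C(\kappa)\le\frac{\log\kappa}{2\pi}+\frac32,
\qquad\text{and}\qquad
C(\kappa)=\frac{2(1+\kappa)}{(1+\sqrt\kappa)^2}\quad\text{for }\kappa\le69. \tag{3}
$$

**Theorem 1.** *Let $A$ have distinct real eigenvalues.*

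1. *For every horizon, $\phi(A)\le\tau(A)\le\tau(\Lambda)=S^2$. Moreover, $\tau(A)=\tau(\Lambda)$ if and only if $A$ is symmetric.*

2. *Suppose that the eigenvalues are all positive or all negative, and that $\max_i|\lambda_i|\le\kappa\min_i|\lambda_i|$. Then, for every horizon,*
$$\phi(A)\le C(\kappa)\,\phi(\Lambda).$$

3. *Let $T=\infty$ and $\kappa>1$. The supremum of $\phi(A)/\phi(\Lambda)$, over all $n$ and all $A$ with distinct eigenvalues in $[1,\kappa]$, equals $C(\kappa)$.*

4. *Let $T=\infty$. For every set of distinct positive eigenvalues,*
$$
\frac{S^2}{400}\le\Phi(\Lambda)\le S^2,\qquad
S=\sum_{i=1}^n\sqrt{2\lambda_i}\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}.
$$

Subsection 2.1 constructs good actuators for $A$, and Subsection 2.2 compares their cost with $\phi(\Lambda)$. Subsection 2.3 constructs eigenvectors for which every actuator is expensive. The proof is completed in Subsection 2.4.

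### 2.1 An average over $2^n$ actuators

This subsection proves the first item of the theorem.

**Proposition 1.** *If $A$ is symmetric, then $\tau(A)=S^2$. Otherwise $\tau(A)<S^2$.*

Choose unit left eigenvectors $v_i$, so that $v_i^\top A=\lambda_iv_i^\top$, with $v_i$ real when $\lambda_i$ is real. Put $V:=[v_1,\dots,v_n]$. The pair $(A,b)$ is controllable exactly when all $v_i^\top b$ are nonzero. The following formula also holds for nonreal eigenvalues.

**Lemma 1.** *If $(A,b)$ is controllable, then*
$$
W_A(b)^{-1}=Z^*KZ,\qquad Z:=\operatorname{diag}(V^\top b)^{-1}V^\top .
$$
*In particular, for $x\in\mathbb C^n$,*
$$
x^*W_A(b)^{-1}x=g^*Kg,\qquad g_i=g_i(x):=\frac{v_i^\top x}{v_i^\top b}. \tag{4}
$$

*Proof.* The $i$-th entry of $Ze^{-At}b$ is $e^{-\lambda_it}$. Hence $ZW_A(b)Z^*=\Psi$. ∎

Let $H:=V^\top V$, a positive definite matrix with unit diagonal. Given $p_i>0$ with $\sum_ip_i=1$, let $\mathcal Z\subset\mathbb C^n$ be the set of solutions of
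$$
z_i\,(Hz)_i=p_i,\qquad i=1,\dots,n. \tag{5}
$$

**Lemma 2.** *The set $\mathcal Z$ consists of $2^n$ real points, one in each open orthant, and the Jacobian of (5) is nonsingular at each of them. There are positive weights $\mu(z)$ such that*
$$
\sum_{z\in\mathcal Z}\mu(z)\,z_iz_j=0\qquad\text{for all } i\ne j .
$$

As noted above, this comes from the work on the polarization problem. We include its proof in the Appendix. To obtain a strict inequality we need one more fact.

**Lemma 3.** *If a quadratic form $q(z)=\sum_{i\ne j}c_{ij}z_iz_j$ vanishes on $\mathcal Z$, then it vanishes identically.*

*Proof.* We use Max Noether's theorem in its $n$-dimensional form (see Eisenbud, Green and Harris, 1996). It states that if $n$ homogeneous polynomials meet transversally in finitely many points of $\mathbb{CP}^n$, then every homogeneous polynomial vanishing at those points lies in the ideal they generate.

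Take $F_i:=z_i(Hz)_i-p_iz_0^2$. A common zero with $z_0=0$ has $z_i=0$ or $(Hz)_i=0$ for each $i$. This gives $z^*Hz=0$, hence $z=0$. So the common projective zeros are the points of $\mathcal Z$, and they are transversal by Lemma 2.

Therefore $q=\sum_i\alpha_iF_i$, where the $\alpha_i$ are constants because the degrees agree. The coefficient of $z_i^2$ is $0$ on the left and $\alpha_i$ on the right. ∎

*Proof of Proposition 1.* If $A$ is symmetric, then $V$ is orthogonal. Writing $y=V^\top b$, Lemma 1 gives $\operatorname{tr}W_A(b)^{-1}=\sum_iK_{ii}/y_i^2$, with $\sum_iy_i^2=1$. By Cauchy–Schwarz the minimum is $S^2$.

Now let $A$ be nonsymmetric, so that $H\ne I$. Put
$$
p_i:=\frac{\sqrt{K_{ii}}}S,\qquad R_{ij}:=\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}} .
$$
For $z\in\mathcal Z$, take the actuator $b:=Vz$. By (5), we have $\|b\|^2=z^\top Hz=1$ and $v_i^\top b=p_i/z_i$. Lemma 1 gives
$$
\operatorname{tr}W_A(b)^{-1}=S^2\sum_{i,j}R_{ij}H_{ij}z_iz_j=S^2\big(1-q(z)\big),
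$$
where
$$
q(z):=\sum_{i\ne j}(1-R_{ij})H_{ij}z_iz_j .
$$
Since $K$ is positive definite, $R_{ij}<1$ for $i\ne j$. Thus $q$ is not the zero form, and by Lemma 3 it is nonzero somewhere on $\mathcal Z$. By Lemma 2, its sum over $\mathcal Z$ with the positive weights $\mu(z)$ is zero. Hence $q(z)>0$ for some $z\in\mathcal Z$. ∎

### 2.2 The worst-case energy of the symmetric system

We next relate $S^2$ to $\phi(\Lambda)$.

**Proposition 2.** *Under the assumptions of item 2 of Theorem 1,*
$$
\phi(\Lambda)=\sum_{i,j}|K_{ij}|\ \ge\ \frac{S^2}{C(\kappa)} .
$$

For $T=\infty$, the equality is the formula of Chen and Belabbas (2016). Both parts follow from a quantitative version of their sign pattern.

**Lemma 4.** *If the eigenvalues are all positive or all negative, there are signs $\sigma_i\in\{\pm1\}$ such that*
$$
\sigma_i\sigma_jK_{ij}\ \ge\ \sqrt{K_{ii}K_{jj}}\;\frac{2\sqrt{\lambda_i\lambda_j}}{|\lambda_i+\lambda_j|}\qquad\text{for all }i,j.
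$$

*Proof.* Let $\mathbf 1$ be the vector of ones, and let $w_i:=e^{-\lambda_iT}$, with $w=0$ if $T=\infty$. Then $\Lambda\Psi+\Psi\Lambda=\mathbf 1\mathbf 1^\top-ww^\top$. Multiplying on both sides by $K$, we get
$$
(\lambda_i+\lambda_j)K_{ij}=a_ia_j-c_ic_j,\qquad a:=K\mathbf 1,\quad c:=Kw. \tag{6}
$$
Suppose the eigenvalues are positive. Then $a_i^2-c_i^2=2\lambda_iK_{ii}>0$, so $K_{ij}$ has the sign of $a_ia_j$. Take $\sigma_i:=\operatorname{sgn}a_i$. The claim follows from
$$
(a_ia_j-c_ic_j)^2-(a_i^2-c_i^2)(a_j^2-c_j^2)=(a_ic_j-a_jc_i)^2\ge0 .
$$
For negative eigenvalues, exchange the roles of $a$ and $c$. ∎

*Proof of Proposition 2.* Put $r_i:=\sum_j|K_{ij}|$. For any unit $b$ without zero entries, the unit state with entries $x_i=\sigma_ib_i$ has energy $\sigma^\top K\sigma=\sum_ir_i$, by (4) and Lemma 4.

Conversely, $g^\top Kg\le\sum_ir_ig_i^2$ for all real $g$. So the actuator with $b_i^2=r_i/\sum_jr_j$ has worst-case energy at most $\sum_ir_i$. This proves the equality.

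For the inequality, sum Lemma 4 over $i$ and $j$. Then apply Definition 1 to the measure with mass $\sqrt{K_{ii}}/S$ at the point $|\lambda_i|/\min_j|\lambda_j|$. ∎

### 2.3 Eigenvectors for which every actuator is expensive

In this subsection, $T=\infty$ and the eigenvalues are positive. Norms and inner products of functions are those of $L^2(0,\infty)$. The unit vectors $k_\lambda(t):=\sqrt{2\lambda}\,e^{-\lambda t}$ satisfy
$$
\langle k_\lambda,k_{\lambda'}\rangle=\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}
=\operatorname{sech}\frac{\log\lambda-\log\lambda'}2 . \tag{7}
$$
For an integer $m\ge1$ and $1\le j\le m$, put
$$
\omega_j:=\frac{j\pi}m,\qquad D_j(\omega):=\frac{\sin m(\omega-\omega_j)}{m\sin(\omega-\omega_j)},
$$
extended by continuity. We prove two lower bounds. The first gives the exact constant, and the second applies to every positive spectrum.

**Proposition 3.** *Let $\ell_1,\dots,\ell_m$ lie in an open interval $J\subset(0,\infty)$. The supremum of $\Phi(\Lambda)/\phi(\Lambda)$, over spectra consisting of $2m$ distinct points of $J$, is at least*
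$$
\frac{\min_\omega\big\|\sum_jD_j(\omega)k_{\ell_j}\big\|^2}{\big\|\frac1m\sum_jk_{\ell_j}\big\|^2}. \tag{8}
$$

**Proposition 4.** *For every set of distinct positive eigenvalues, $\Phi(\Lambda)\ge S^2/400$.*

We first make $K$ explicit. Expanding in partial fractions gives
$$
1-\prod_j\frac{s-\lambda_j}{s+\lambda_j}=\sum_i\frac{a_i}{s+\lambda_i},\qquad
a_i=2\lambda_i\prod_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}. \tag{9}
$$
Evaluation at $s=\lambda_1,\dots,\lambda_n$ yields $\Psi a=\mathbf 1$, so this is the vector $a$ of (6). Put $h_i:=a_ik_{\lambda_i}/\sqrt{2\lambda_i}$. Then (6) says that $K_{ij}=\langle h_i,h_j\rangle$. Together with Proposition 2, this gives, for real $g$,
$$
g^\top Kg=\Big\|\sum_ig_ih_i\Big\|^2,\qquad
S=\sum_i\|h_i\|,\qquad
\phi(\Lambda)=\Big\|\sum_i\|h_i\|\,k_{\lambda_i}\Big\|^2. \tag{10}
$$

It is convenient to allow linearly dependent eigenvectors. For any tuple $V$ of $n$ unit vectors in $\mathbb R^n$ and any unit $b$, let
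$$
E(V,b):=\max_{\|x\|=1}g(x)^\top Kg(x),
$$
with $x$ real and $g$ as in (4). Set $E(V,b):=\infty$ if some $v_i^\top b$ vanishes.

**Lemma 5.** *Every such tuple satisfies $\Phi(\Lambda)\ge\min_bE(V,b)$.*

*Proof.* Taking $x=v_i$ shows that $E(V,b)\ge\lambda_{\min}(K)/(v_i^\top b)^2$. Hence $E$ is a continuous map from a compact set to $(0,\infty]$, and $\min_bE(V,b)$ is continuous in $V$. Linearly independent tuples are dense. For such a tuple, Lemma 1 identifies $\min_bE(V,b)$ with $\phi(V^{-\top}\Lambda V^\top)$. ∎

Both constructions use the vectors $v(\theta):=(-\sin\theta,\cos\theta,0,\dots,0)^\top$. If the first two coordinates of a unit vector $b$ are $r(\cos\theta,\sin\theta)$, with $0\le r\le1$, then
$$
v(\theta')^\top b=r\sin(\theta-\theta'),\qquad v(\theta')^\top v(\theta)=\cos(\theta-\theta'). \tag{11}
$$
The first construction uses equally spaced lines in a plane, the configuration that Ball and Frenkel observed to be extremal for strong polarization (see Martínez and Ortega-Moreno, 2026).

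*Proof of Proposition 3.* The expression (8) is continuous in the $\ell_j$, so we may assume that they are distinct. Take the eigenvalues $\lambda_{j,\pm}:=\ell_j\pm\varepsilon d_j$, where $\varepsilon>0$ is small and
$$
d_j:=2m\,\ell_j\sqrt{2\ell_j}\,\prod_{l\ne j}\Big(\frac{\ell_j+\ell_l}{\ell_j-\ell_l}\Big)^2 .
$$
By (9) and (10), as $\varepsilon\to0$,
$$
\varepsilon h_{j,\pm}\to\pm\frac{k_{\ell_j}}{2m},\qquad
\varepsilon^2\phi(\Lambda)\to\Big\|\frac1m\sum_jk_{\ell_j}\Big\|^2. \tag{12}
$$

Assign to $\lambda_{j,\pm}$ the vector $v(\theta_{j,\pm})$, where
$$
\theta_{j,+}:=\frac{\omega_j+j\pi}2,\qquad \theta_{j,-}:=\theta_{j,+}+\frac\pi2 .
$$
These $2m$ angles are distinct modulo $\pi$. Given $b$ as in (11), choose the state $x=v(\theta)$. Lemma 5, (10) and (11) then give
$$
\varepsilon^2\Phi(\Lambda)\ge\inf_\theta\|F_\varepsilon(\theta)\|^2,\qquad
F_\varepsilon(\theta):=\sum_{j,\pm}\cot(\theta-\theta_{j,\pm})\,\varepsilon h_{j,\pm},
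$$
where $\theta$ avoids the poles.

Only one term is singular at each pole, and its coefficient has a nonzero limit by (12). So $\|F_\varepsilon\|$ tends to infinity at the poles, uniformly for small $\varepsilon$. Away from the poles, $F_\varepsilon$ converges uniformly to a limit $F_0$. Consequently $\inf\|F_\varepsilon\|\to\inf\|F_0\|$.

Put $\omega:=2\theta$. The identities $\cot\alpha+\tan\alpha=2/\sin2\alpha$ and $\sin m(\omega-\omega_j)=(-1)^j\sin m\omega$ yield
$$
F_0(\theta)=\frac1m\sum_j\frac{(-1)^jk_{\ell_j}}{\sin(\omega-\omega_j)}
=\frac1{\sin m\omega}\sum_jD_j(\omega)k_{\ell_j}.
$$
Since $|\sin m\omega|\le1$, the number $\inf\|F_0\|^2$ is at least the numerator of (8). The second limit in (12) supplies the denominator. ∎

*Proof of Proposition 4.* If $n\le2$, then $\Phi(\Lambda)\ge\phi(\Lambda)\ge\tau(\Lambda)/2=S^2/2$. Assume now that $n\ge3$.

Sort the indices into eight classes, according to the sign of $a_i$ and the residue of $\lfloor\frac12\log\lambda_i\rfloor$ modulo $4$. Keep a class whose weight $P:=\sum\|h_i\|$ is at least $S/8$. Let $j_0$ be its residue, and split it into the nonempty groups $I_j$ on which $\lfloor\frac12\log\lambda_i\rfloor=j_0+4j$. Put
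$$
P_j:=\sum_{i\in I_j}\|h_i\|,\qquad G_j:=\frac1{P_j}\sum_{i\in I_j}h_i .
$$
Within a group, the numbers $\log\lambda_i$ differ by at most $2$. Between groups $j$ and $l$, they differ by at least $8|j-l|-2$. All the $a_i$ in the class have the same sign, so (7) gives
$$
\|G_j\|^2\ge\operatorname{sech}1,\qquad |\langle G_j,G_l\rangle|\le2e^{1-4|j-l|}\quad(j\ne l).
$$
By diagonal dominance, all real coefficients $\alpha_j$ satisfy
$$
\Big\|\sum_j\alpha_jG_j\Big\|^2\ge\Big(\operatorname{sech}1-\frac{4e}{e^4-1}\Big)\sum_j\alpha_j^2\ge0.44\sum_j\alpha_j^2. \tag{13}
$$

Partition $\mathbb R/\pi\mathbb Z$ into arcs of lengths $\pi P_j/P$, with midpoints $\theta_j$. Let $v_i:=v(\theta_j)$ for $i\in I_j$. For all remaining indices, let $v_i$ be the third coordinate vector.

Given a unit $b$, write it as in (11) and choose $j$ such that $\theta$ lies in the $j$-th arc. Then $|v(\theta_j)^\top b|\le\pi P_j/(2P)$. Suppose $E(V,b)$ is finite, and take the state $x=v(\theta_j)$. The indices outside the class have $g_i=0$. So $\sum_ig_ih_i$ is a combination of the $G_l$, in which $G_j$ has coefficient $P_j/(v(\theta_j)^\top b)$. By (13),
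$$
E(V,b)\ge0.44\Big(\frac{2P}\pi\Big)^2\ge\frac{0.44}{16\pi^2}S^2\ge\frac{S^2}{400}.
$$
Lemma 5 completes the proof. ∎

### 2.4 Proof of Theorem 1

Item 1 is Proposition 1. Item 2 follows from item 1 and Proposition 2. Item 4 follows from item 1 and Proposition 4, and the formula for $S$ comes from (9) and (10).

It remains to prove the lower bound in item 3. Let $\ell:\mathbb R\to(1,\kappa)$ be smooth and $\pi$-periodic. Then $\gamma(\omega):=k_{\ell(\omega)}$ is a smooth closed curve on the unit sphere of $L^2(0,\infty)$. Its Fourier series $\sum_r\hat\gamma_re^{2\mathrm ir\omega}$ converges absolutely.

Apply Proposition 3 with $m$ odd and $\ell_j:=\ell(\omega_j)$. For odd $m$,
$$
D_j(\omega)=\frac1m\sum_{|r|<m/2}e^{2\mathrm ir(\omega-\omega_j)},
$$
so $\sum_jD_j\,\gamma(\omega_j)$ is the trigonometric interpolant of $\gamma$. Interpolation fixes the Fourier modes with $|r|<m/2$ and replaces every other mode by one of these. Hence
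$$
\sup_\omega\Big\|\sum_jD_j(\omega)\gamma(\omega_j)-\gamma(\omega)\Big\|\le2\sum_{|r|>m/2}\|\hat\gamma_r\|\longrightarrow0 .
$$
The numerator of (8) therefore tends to $1$ as $m\to\infty$. By (7), the denominator tends to
$$
\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{2\sqrt{\ell(\omega)\ell(\omega')}}{\ell(\omega)+\ell(\omega')}\,d\omega\,d\omega'. \tag{14}
$$

A minimizing measure in Definition 1 is the distribution of some measurable function $[0,\pi)\to[1,\kappa]$. That function is an $L^1$ limit of smooth periodic functions with values in $(1,\kappa)$. The kernel is Lipschitz on $[1,\kappa]^2$, so (14) can be made arbitrarily close to $1/C(\kappa)$. This proves item 3. ∎

## 3. Nonreal spectra and multiple actuators

We now allow the real matrix $A$ to have nonreal eigenvalues, while the actuator remains real. The role of $\Lambda$ is taken by a real normal matrix $N$ with the same eigenvalues. Put $L_n:=2+\log(1+8n)$.

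**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$ have distinct eigenvalues.*

1. *For every horizon, $\phi(A)\le n\,\phi(N)$. For $T=\infty$ and even $n$, the factor $n$ cannot be replaced by a number smaller than $n/2$.*

2. *For every horizon, $\tau(N)=S^2$ and $\phi(A)\le\tau(A)\le2\pi L_n^2\,S^2$.*

### 3.1 A logarithmic potential and the proof of Theorem 2

Define
$$
p_i:=\frac12\Big(\frac{\sqrt{K_{ii}}}S+\frac1n\Big),\qquad
f(b):=\sum_ip_i\log|v_i^\top b|-\log\|b\|
$$
for nonzero $b\in\mathbb R^n$. The function $f$ is nonpositive and invariant under scaling. Maximizing a product of linear forms and then restricting it to a plane is an idea from the proofs of plank theorems (Ortega-Moreno, 2021; Zhao, 2022).

**Lemma 6.** *Let $b,x$ be real unit vectors with $f(b)>-\infty$. Suppose that $f(b+tx)\le f(b)+\frac1{8n}$ for all real $t$ with $b+tx\ne0$. Then*
$$
\sum_i\sqrt{K_{ii}}\,|g_i(x)|\le2L_nS .
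$$

*Proof.* The hypothesis reads
$$
\sum_ip_i\log|1+tg_i|\le\log\|b+tx\|+\frac1{8n}.
$$
Put $t=r\zeta$, where $r>0$ and $\zeta$ is a standard Cauchy random variable. The Poisson formula gives
$$
\mathbb E\log|\zeta-w|=\tfrac12\log\big(1+2|\operatorname{Im}w|+|w|^2\big),\qquad w\in\mathbb C .
$$
Hence $\mathbb E\log|1+r\zeta g_i|\ge\frac12\log(1+r^2|g_i|^2)$. By the symmetry of $\zeta$ and the concavity of the logarithm,
$$
\mathbb E\log\|b+r\zeta x\|\le\tfrac12\,\mathbb E\log(1+r^2\zeta^2)=\log(1+r).
$$
We obtain
$$
\frac12\sum_ip_i\log(1+r^2|g_i|^2)\le\log(1+r)+\frac1{8n}. \tag{15}
$$

If $g_i\ne0$, take $r=2/|g_i|$ and keep only the $i$-th term. Since $\frac1{8n}\le p_i/4$ and $\frac12\log5-\frac14>\frac12$, this gives $|g_i|\le4/p_i\le8n$.

Now integrate (15) against $dr/r^2$ over $r\ge\frac1{8n}$. The right side contributes at most $L_n$. Because $|g_i|\le8n$, the left side contributes at least
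$$
\frac12\sum_ip_i|g_i|\int_1^\infty\frac{\log(1+s^2)}{s^2}\,ds
=\frac{\log2+\pi/2}2\sum_ip_i|g_i|\ \ge\ \sum_ip_i|g_i| .
$$
The lemma follows from $\sqrt{K_{ii}}\le2Sp_i$. ∎

*Proof of Theorem 2.* We choose conjugate eigenvectors for conjugate eigenvalues throughout.

For item 1, we use Theorem 1 of Galicer, Ortega-Moreno and Pinasco (2026). It states that for real unit vectors $w_j$ and numbers $r_j>0$, there is a real unit vector $b$ with
$$
\sum_j\frac{r_j^2}{(w_j^\top b)^2}\le\Big(\sum_jr_j\Big)^2. \tag{16}
$$

Let $q_i$ be the squared moduli of the coordinates of an optimal actuator for $N$ in an orthonormal eigenbasis. They are positive, sum to one, and agree on conjugate pairs. Applying (4) to $N$ gives $g^*Kg\le\phi(N)\sum_iq_i|g_i|^2$ for all $g\in\mathbb C^n$. Applying (4) to $A$ then gives
$$
\lambda_{\max}W_A(b)^{-1}\le\phi(N)\sum_i\frac{q_i}{|v_i^\top b|^2}. \tag{17}
$$

For each real eigenvalue, take $w=v_i$ and $r=\sqrt{q_i}$. For each conjugate pair, one of $\operatorname{Re}v_i$ and $\operatorname{Im}v_i$ has squared norm at least $\frac12$. Let $w$ be its normalization and let $r=2\sqrt{q_i}$. The sum in (17) is then at most the left side of (16). Also $\sum_jr_j=\sum_i\sqrt{q_i}\le\sqrt n$. Thus $\phi(A)\le n\phi(N)$.

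For the lower bound, apply Proposition 3 with $m=n/2$ and $\ell_j=M^j$, and let $M\to\infty$. By (7), the Gram matrix of the $k_{\ell_j}$ tends to the identity. The classical identity $\sum_j\csc^2(\omega-\omega_j)=m^2\csc^2m\omega$ says that $\sum_jD_j^2=1$. Hence (8) tends to $m$.

For item 2, note that $K_{ii}$ takes equal values on conjugate pairs. So the minimum $S^2$ of $\sum_iK_{ii}/|y_i|^2$ over unit vectors $y$ is attained by the eigenbasis coordinates of a real actuator for $N$. This gives $\tau(N)=S^2$.

Let $b$ maximize $f$ on the real unit sphere, so that Lemma 6 applies to every unit $x$. Put $Q:=W_A(b)^{-1}=Z^*KZ$, and let $\xi$ be a centered real Gaussian vector with covariance $Q$. We follow the Gaussian proof of the little Grothendieck inequality (see Pisier, 2012). Cauchy–Schwarz for the form $K$ gives
$$
\operatorname{tr}Q=\sum_i(KZZ^*)_{ii}\le\sum_i\sqrt{K_{ii}}\sqrt{(ZQZ^*)_{ii}}
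=\sum_i\sqrt{K_{ii}}\,\big(\mathbb E|g_i(\xi)|^2\big)^{1/2}.
$$

Up to scaling, $|g_i(\xi)|^2$ is distributed as $\alpha X^2+(1-\alpha)Y^2$, with $\alpha\in[0,1]$ and independent standard Gaussians $X,Y$. By concavity of the square root, $(\mathbb E|g_i(\xi)|^2)^{1/2}\le\sqrt{\pi/2}\;\mathbb E|g_i(\xi)|$. Lemma 6 now yields
$$
\operatorname{tr}Q\le\sqrt{2\pi}\,L_nS\;\mathbb E\|\xi\|\le\sqrt{2\pi}\,L_nS\,\sqrt{\operatorname{tr}Q},
$$
which proves item 2. ∎

Lemma 6 also gives a design procedure. Start from a unit $b_0$ with $f(b_0)>-\infty$. Given the current actuator $b$, compute a worst initial state $x$. If some $b+tx$ increases $f$ by more than $\frac1{8n}$, normalize it and repeat. Since $f\le0$, there are at most $8n|f(b_0)|$ updates. At termination, the worst-case energy is
$$
g^*Kg\le\Big(\sum_i\sqrt{K_{ii}}\,|g_i|\Big)^2\le4L_n^2S^2 .
$$

### 3.2 Failure of the comparison for two actuators

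Let $T=\infty$. Define $\phi_2(A)$ in the same way as $\phi(A)$, with $b$ replaced by a matrix $B\in\mathbb R^{n\times2}$ of unit Frobenius norm.

**Proposition 5.** *For every $\kappa>1$, the ratio $\phi_2(A)/\phi_2(\Lambda)$ is unbounded over $4\times4$ matrices with distinct eigenvalues in $[1,\kappa]$.*

*Proof.* The ratio is invariant under positive scaling of $A$, so it suffices to use spectra arbitrarily close to $1$. Moreover, $1/\phi_2(A)=\max_B\lambda_{\min}W_A(B)$ is continuous in $A$. We may therefore use a diagonalizable matrix with a repeated eigenvalue, and separate the eigenvalues afterwards.

Take the eigenvalues $1-\varepsilon,\,1+\varepsilon,\,1,\,1$. For $\Lambda$, assign one actuator of norm $1/\sqrt2$ to each of the pairs $\{1-\varepsilon,1\}$ and $\{1+\varepsilon,1\}$. By (9) and (10), $\phi_2(\Lambda)=O(\varepsilon^{-2})$.

Let $e_1,\dots,e_4$ be the coordinate vectors. Let $A_\delta$ have left eigenvectors $e_1\pm\delta e_2$ for $1\pm\varepsilon$, and $e_3,e_4$ for the eigenvalue $1$. Suppose that $\phi_2(A_\delta)\le M$ along a sequence $\delta\to0$. After passing to a subsequence, the optimal input matrices converge to some $B$, with rows $\beta_1,\dots,\beta_4$.

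A control $u$ that steers $x$ to the origin satisfies $v_i^\top B_\delta\,\hat u(\lambda_i)=-v_i^\top x$, where $B_\delta$ is the input matrix and $\hat u$ is the Laplace transform. By weak compactness, for every unit $x$ there is thus a control with $\|u\|^2\le M$ and
$$
\beta_1\hat u(1\pm\varepsilon)=-x_1,\qquad \beta_3\hat u(1)=-x_3,\qquad \beta_4\hat u(1)=-x_4 .
$$

The choices $x=e_3$ and $x=e_4$ show that $\beta_3,\beta_4$ are linearly independent. For $x=-e_1$ we therefore have $\hat u(1)=0$, and
$$
2=\beta_1\big(\hat u(1+\varepsilon)-2\hat u(1)+\hat u(1-\varepsilon)\big)
\le\sqrt M\,\big\|2e^{-t}(\cosh\varepsilon t-1)\big\| .
$$
The last norm is $O(\varepsilon^2)$. Hence $\liminf_{\delta\to0}\phi_2(A_\delta)\ge c\,\varepsilon^{-4}$ for an absolute $c>0$ and all small $\varepsilon$. Letting $\varepsilon\to0$ proves the claim. ∎

## 4. Summary

We compared the optimal single-actuator energy of a system with that of a normal system having the same distinct eigenvalues. For real spectra, symmetric matrices are exactly the hardest ones on average. For positive spectra of spread at most $\kappa$ and the infinite horizon, the worst-case energy is at most $C(\kappa)$ times the value found by Chen and Belabbas, and this factor is sharp. No bound depending only on $n$ and $\kappa$ holds for two actuators.

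These results are uniform over eigenvectors, and they do not compute the optimal actuator of an individual nonsymmetric matrix. Two questions remain open here. One is whether the factor $L_n^2$ in Theorem 2 can be replaced by an absolute constant. The other is whether an actuator meeting the bound of Proposition 1 can be found efficiently, without searching through $2^n$ candidates.

## Appendix

*Proof of Lemma 2.* We follow Martínez and Ortega-Moreno (2026) and Galicer, Ortega-Moreno and Pinasco (2026). A solution of (5) has no zero entry and satisfies $(Hz)_i=p_i/z_i$. Taking imaginary parts gives
$$
\big(H+\operatorname{diag}(p_i/|z_i|^2)\big)\operatorname{Im}z=0,
$$
so $z$ is real. The real solutions are the critical points of $\frac12z^\top Hz-\sum_ip_i\log|z_i|$. On each open orthant, this function is strictly convex and tends to infinity at the boundary and at infinity. It therefore has exactly one critical point there.

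Write $y:=Hz$. At a solution, the Jacobian of (5) is
$$
J(z)=\operatorname{diag}(y)\big(I+\operatorname{diag}(z_i^2/p_i)H\big).
$$
Thus $\det J(z)=\mu(z)^{-1}\prod_ly_l$, where $\mu(z):=\det\big(I+\operatorname{diag}(z_i^2/p_i)H\big)^{-1}>0$.

The Euler–Jacobi theorem (Griffiths and Harris, 1978, p. 671) applies to $n$ quadratic equations in $\mathbb C^n$ with exactly $2^n$ solutions, all simple. It states that $\sum_zG(z)/\det J(z)=0$ for every polynomial $G$ of degree at most $n-1$. For $i\ne j$, take $G(z):=\prod_{l\ne i,j}(Hz)_l$. Then
$$
0=\sum_{z\in\mathcal Z}\frac{\mu(z)}{y_iy_j}=\frac1{p_ip_j}\sum_{z\in\mathcal Z}\mu(z)z_iz_j .
$$
This is the claimed identity. ∎

*Proof of (3).* The case $\kappa=1$ is immediate, so let $L:=\log\kappa>0$ and $\rho(t):=\operatorname{sech}(t/2)$. By (7), $1/C(\kappa)$ is the minimum of
$$
I(\mu):=\iint\rho(t-t')\,d\mu(t)\,d\mu(t')
$$
over probability measures on $[0,L]$. Since $\int_{\mathbb R}\rho=2\pi$, the uniform measure gives $C(\kappa)\ge L/(2\pi)$.

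The kernel is positive semidefinite, again by (7). So if a positive measure $\nu$ satisfies $\rho*\nu\ge1$ on $[0,L]$, Cauchy–Schwarz gives $I(\mu)I(\nu)\ge1$ for every such $\mu$. In that case $C(\kappa)\le I(\nu)$.

Take $\nu:=\frac1{2\pi}\mathbf 1_{[0,L]}\,dt+\frac12(\delta_0+\delta_L)$. For $t\ge0$ we have $\int_t^\infty\rho=2\arcsin\rho(t)$. Hence, on $[0,L]$,
$$
(\rho*\nu)(t)=1+\chi(t)+\chi(L-t),\qquad \chi:=\frac\rho2-\frac{\arcsin\rho}\pi .
$$
Here $\chi(0)=0$ and $0\le\chi\le\rho/5$. It follows that
$$
C(\kappa)\le I(\nu)=\frac L{2\pi}+1+2\int\chi\,d\nu\le\frac L{2\pi}+\frac75 .
$$

Finally, let $\mu_0:=\frac12(\delta_0+\delta_L)$, so that $1/I(\mu_0)=2(1+\kappa)/(1+\sqrt\kappa)^2$. Put $c:=\cosh(L/4)$ and $s:=\cosh(t/2-L/4)\in[1,c]$. Then
$$
\frac1{(\rho*\mu_0)(t)}=\frac1c\Big(s+\frac{c^2-1}s\Big).
$$
This is convex in $s$. It equals $c$ at $s=1$, and it equals $(2c^2-1)/c^2=1/I(\mu_0)$ at $s=c$. The second value is at least the first when $c\le(1+\sqrt5)/2$, which holds for $\kappa\le69$. In that range, the measure $\nu=\mu_0/I(\mu_0)$ satisfies $\rho*\nu\ge1$ on $[0,L]$, and so $C(\kappa)=1/I(\mu_0)$. ∎
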